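\documentclass[10pt,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Xb}{\overline{\mathcal{X}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hs}{\overline{h}^{*}}
\newcommand{\out}{\operatorname{out}}
\newcommand{\inn}{\operatorname{in}}
\newcommand{\Co}{C_{\mathrm{out}}}
\newcommand{\Ci}{C_{\mathrm{in}}}
\newcommand{\Ct}{C_{\mathrm{tr}}^{\max}}
\newcommand{\Cp}{C_{\mathrm{pr}}^{\max}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\begin{document}

\title{A Short Proof of the Cost and Backlog Guarantees of Dynamic Cloud Network Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cloud networks deliver services by routing packets through chains of software functions, using both transmission and processing resources. Feng, Llorca, Tulino, and Molisch designed four dynamic cloud network control (DCNC) algorithms for this setting. Their main theorem concerns i.i.d.\ arrivals with finite fourth moments and a rate interior to the capacity region. It states that, with probability 1, the time average cost is within $O(1/V)$ of the minimum and the time average backlog is $O(V)$, where $V$ is a control parameter. We give a short, self-contained proof, with the same explicit constants, that needs only finite second moments. One deterministic inequality covers all four algorithms. It bounds both the peak and the sum of the backlog in terms of a martingale, and these two bounds force that martingale to be sublinear. No moment estimate on the backlog is needed for this theorem. We also reprove the accompanying capacity region and convergence time theorems.
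\end{abstract}

\section{Introduction}

In a distributed cloud network, a packet must pass through a prescribed sequence of service functions on the way to its destination. In every timeslot, the operator chooses which packets to forward, which to process, and how many resources to pay for. The aim is to keep the queues stable at the least average cost, without knowing the demand.

Feng, Llorca, Tulino, and Molisch \cite{FLTM} solved this problem with a family of algorithms based on the \emph{Lyapunov drift-plus-penalty} (LDP) method. DCNC-L minimizes a linear metric, DCNC-Q minimizes a quadratic one, and EDCNC-L and EDCNC-Q add a distance bias. Their main result \cite[Theorem 2]{FLTM} bounds the time average cost and backlog of each algorithm \emph{with probability 1}.

The proof in \cite{FLTM} has three layers. A packet counting argument produces an optimal randomized policy. Separate calculations then bound the conditional drift of the linear, quadratic, and biased algorithms. Finally, a theorem of Neely \cite{Neely10} converts these conditional bounds into bounds on sample averages. The last layer contains the main difficulty: the drift has fluctuations proportional to the backlog, so a strong law applies only after higher moments of the backlog have been estimated.

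In this work, we avoid those estimates by summing the drift along the sample path, without taking expectations. For the backlog vector $Q(t)$, this gives
\begin{equation}\label{eq:idea}
\|Q(t)\|^2+\sum_{\tau<t}\|Q(\tau)\|=O\big(t+|M(t)|\big),
\end{equation}
where $M(t)$ is a martingale whose accumulated conditional variance is $O(\sum_{\tau<t}\|Q(\tau)\|^2)$. If $D$ is the running maximum of $t+|M(t)|$, then by \eqref{eq:idea} the backlog has peak $O(D^{1/2})$ and sum $O(D)$. The accumulated variance is therefore $O(D^{3/2})$, which is too small for $M$ to reach order $D$. Hence $M(t)=o(t)$, and the theorem follows.

For i.i.d.\ arrivals with finite second moments, we obtain the following.
\begin{itemize}
\item We prove \cite[Theorem 2]{FLTM} for all four algorithms and all interior rates, with the explicit constants of \cite{FLTM}. A two-paragraph lemma replaces the theorem imported from \cite{Neely10}. The only limit theorems we use are the strong law of large numbers, $L^2$ martingale convergence, and Kronecker's lemma.
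\item We prove the capacity region theorem on which the main theorem relies and, for interior rates and a square-integrable initial backlog, the $O(1/\epsilon^2)$ convergence time. No result of \cite{FLTM} is assumed.
\item We show that the second moment condition, which replaces the fourth moment condition of \cite{FLTM}, cannot be weakened further.
\end{itemize}

Section \ref{sec:related} discusses earlier work, and Section \ref{sec:model} sets up the model. Sections \ref{sec:capacity} and \ref{sec:alg} describe the capacity region and the algorithms. Section \ref{sec:perf} states the guarantees, Section \ref{sec:ext} treats extensions, and Section \ref{sec:concl} concludes. The theorems are proved in the appendices, the main one in Appendix \ref{app:main}.

\section{Related Work}
\label{sec:related}

Quadratic drift analysis of multi-hop networks goes back to the backpressure algorithm of Tassiulas and Ephremides \cite{TE}. The LDP method is developed in Neely's book \cite{NeelyBook}. The distance bias and the quadratic metric of \cite{FLTM} have their origins in \cite{NMR} and \cite{SN}, respectively.

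The closest earlier work is Neely's probability 1 theorem \cite[Theorem 2]{Neely10}, which gives the simplest route we know to the full statement of \cite[Theorem 2]{FLTM}. Assuming bounded conditional fourth moments of the queue increments, it establishes in turn a negative drift for $\|Q(t)\|$, a bound on the time average of $\E\|Q(t)\|^3$, the summability of $\E\|Q(t)\|^2/t^2$, and a variance condition on the Lyapunov increments. It then applies a martingale strong law (Theorems 5--7 and Appendices B--D of \cite{Neely10}). Our proof needs none of these four intermediate estimates. Neely's theorem covers general processes satisfying a drift condition, and its journal version \cite{Neely12} also treats subquadratic Lyapunov functions.

Among other sample path results, Ribeiro \cite{Ribeiro} obtains almost sure feasibility and near-optimality for a related stochastic dual algorithm. Finite-time bounds are given for LDP time averages in \cite{WYN}, assuming bounded increments, and for MaxWeight queue peaks in \cite{LTX}, assuming bounded or Bernstein-type increments. Markov chain arguments require irreducibility conditions that are hard to check for real-valued backlogs, as noted in \cite{Neely10}.

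Several of our ingredients are classical. The estimate \eqref{eq:slln} is a weak form of the strong law for weighted martingale sums used by Lai and Wei \cite{LW}. Bounding a noise term by the energy of the state, and that energy by the noise term, is a familiar device in stochastic adaptive control; see, \emph{e.g.}, \cite{GRC,LW}. The one-slot square inequality, the averaging argument for necessity, and the treatment of a modified metric as an additive error are standard in LDP theory \cite{NeelyBook,Neely14}. Our sufficiency proof is the usual single-queue argument \cite{Loynes}. Our convergence time proof follows \cite{Neely14}, with the Lagrange multiplier replaced by the usual mixing with a Slater point. What we add is the use of both terms on the left of \eqref{eq:idea} to dispose of the martingale, together with a single calculation for the four algorithms.

\section{Model and Problem Formulation}
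\label{sec:model}

The model is that of \cite{FLTM}, in a notation that treats links and processors alike. Vector inequalities, $\min$, and $[\cdot]^+$ act entrywise. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_1$ for the $\ell_1$ norm, $\one$ for the all-ones vector, and $\sum_{\tau<t}$ for $\sum_{\tau=0}^{t-1}$.

\subsection{Cloud Network Model}

The network is a directed graph with $N$ nodes. An \emph{interface} $\ell$ is either a link $(i,j)$, with tail $i$ and head $j$, or the processor of a node $i$, whose tail and head are both $i$. In each timeslot, interface $\ell$ runs at one level $k\in\{0,\dots,K_\ell\}$. Its parameters are:
\begin{itemize}
\item $C_{\ell,k}\ge0$: the capacity at level $k$;
\item $w_{\ell,k}\ge0$: the cost of running at level $k$;
\item $e_\ell\ge0$: the cost per unit of capacity assigned to flows.
\end{itemize}
Level $0$ allocates no resources, so $C_{\ell,0}=w_{\ell,0}=0$.

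\subsection{Service Model}

Each of finitely many services $\phi$ is a chain of $M_\phi$ functions. Commodity $c=(d,\phi,m)$ consists of the packets of service $\phi$ with destination $d$ that have passed the first $m$ functions. A unit of commodity $c$ entering interface $\ell$ uses $r_\ell^c>0$ units of capacity and yields $\xi_\ell^c>0$ units at the head of $\ell$:
\begin{itemize}
\item on a link, $r_\ell^c=\xi_\ell^c=1$ and the commodity is unchanged;
\item on a processor, $r_\ell^c=r^{(\phi,m+1)}$, $\xi_\ell^c=\xi^{(\phi,m+1)}$, and the output is commodity $(d,\phi,m+1)$.
\end{itemize}
The final commodity $(d,\phi,M_\phi)$ is never processed. On reaching $d$ it exits, and is neither stored nor forwarded. Every other node-commodity pair $(i,c)$ has a queue.

\subsection{Queuing Model}

An \emph{action} $x=(y,\mu)$ consists of level indicators $y_{\ell,k}\in\{0,1\}$ and assigned flows $\mu_\ell^c\ge0$ such that, for every $\ell$,
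\begin{equation}\label{eq:action}
\sum_k y_{\ell,k}=1,\qquad \sum_c r_\ell^c\mu_\ell^c\le\sum_k C_{\ell,k}\,y_{\ell,k}.
\end{equation}
The set $\X$ of actions is compact, and so is its convex hull $\Xb$. We use the following linear functions of $x$:
\begin{itemize}
\item $u_\ell(x)$, $v_\ell(x)$: the input and the output of interface $\ell$, as vectors indexed by commodity;
\item $\out(x)$: the vector indexed by queues whose $(i,c)$ entry is the sum of $u_\ell^c(x)$ over the interfaces with tail $i$;
\item $\inn(x)$: the vector indexed by queues whose $(i,c)$ entry is the sum of $v_\ell^c(x)$ over the interfaces with head $i$;
\item $Rx\triangleq\out(x)-\inn(x)$: the net service vector.
\end{itemize}

The exogenous arrival vectors $a(t)\ge0$ are i.i.d.\ over timeslots with finite mean $\lambda$, and may feed any queue. The backlog vector is $Q(t)\ge0$, with $Q(0)$ finite. Policies do not see the future: $a(t)$ is independent of the history $\mathcal F_t$ generated by $Q(0),\dots,Q(t)$ and $a(0),\dots,a(t-1)$.

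A queue that holds less than its assigned outflow sends what it has, divided among its interfaces by any rule. Thus the chosen action $x(t)$ results in an \emph{actual} action $\tilde x(t)=(y(t),\tilde\mu(t))\in\X$, with $\tilde\mu(t)\le\mu(t)$ and $\out(\tilde x(t))=\min\{Q(t),\out(x(t))\}$. The backlogs satisfy
\begin{align}
Q(t+1)&=Q(t)-R\tilde x(t)+a(t)\label{eq:exact}\\
&\le[Q(t)-\out(x(t))]^++\inn(x(t))+a(t).\label{eq:dyn}
\end{align}

\subsection{Problem Formulation}

The cost of an action is the linear function
\begin{equation}
h(x)\triangleq\sum_\ell\Big(\sum_k w_{\ell,k}\,y_{\ell,k}+e_\ell\sum_c r_\ell^c\mu_\ell^c\Big).
\end{equation}
Assigned flow is paid for even if it is not filled, so the cost in slot $t$ is $h(t)\triangleq h(x(t))\ge h(\tilde x(t))\ge0$. The network is \emph{rate stable} if $Q(t)/t\to0$ with probability 1 (w.p.1). The problem is to minimize the time average cost subject to rate stability.

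\section{Cloud Network Capacity Region}
\label{sec:capacity}

The capacity region $\Lambda$ is the closure of the set of rates $\lambda$ for which some policy is rate stable.

\begin{thm}[{cf.\ \cite[Theorem 1]{FLTM}}]\label{thm:cap}
We have $\Lambda=\{\lambda\ge0: Rz\ge\lambda\text{ for some }z\in\Xb\}$. For $\lambda\in\Lambda$, the minimum average cost of a rate stable policy is
\begin{equation}\label{eq:hstar}
\hs(\lambda)\triangleq\min\{h(z): z\in\Xb,\ Rz\ge\lambda\}.
\end{equation}
More precisely, every rate stable policy satisfies
\begin{equation}\label{eq:lower}
\liminf_{t\to\infty}\frac1t\sum_{\tau<t}h(\tau)\ge\hs(\lambda)\qquad(w.p.1),
\end{equation}
and some stationary randomized policy is rate stable with average cost $\hs(\lambda)$ w.p.1.
\end{thm}

\begin{proof}
See Appendix \ref{app:cap}.
\end{proof}

Since $h$ is bounded, the cost statements also hold for expected time averages. To recover the form given in \cite{FLTM}, note that, for fixed $\ell$ and $k$, the flows allowed by \eqref{eq:action} form a simplex. The points of $\Xb$ are therefore exactly those given by
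\begin{equation}\label{eq:ab}
y_{\ell,k}=\alpha_{\ell,k},\qquad
\mu_\ell^c=\frac1{r_\ell^c}\sum_k\alpha_{\ell,k}\beta_{\ell,k}^cC_{\ell,k},\qquad
\sum_k\alpha_{\ell,k}=1,\qquad\sum_c\beta_{\ell,k}^c\le1,
\end{equation}
with $\alpha,\beta\ge0$. Such a point costs $\sum_{\ell,k}\alpha_{\ell,k}(w_{\ell,k}+e_\ell C_{\ell,k}\sum_c\beta_{\ell,k}^c)$, and $Rz\ge\lambda$ is the flow conservation constraint at every queue. In \cite{FLTM}, the second and third relations in \eqref{eq:ab} are written with ``$\le$''. This changes neither the region nor the minimum: equality is restored at no extra cost by scaling down $\beta$ and giving the unused probability to level $0$.

\section{Dynamic Cloud Network Control Algorithms}
\label{sec:alg}

\subsection{A Common Metric}

Define the quadratic term and the distance bias by
\begin{equation}
g(x)\triangleq\frac12\sum_\ell\big(\|u_\ell(x)\|^2+\|v_\ell(x)\|^2\big),\qquad
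Y_i^{(d,\phi,m)}\triangleq\begin{cases}1,&m<M_\phi,\\ H_{i,d},&m=M_\phi,\end{cases}
\end{equation}
where $H_{i,d}$ is the hop distance from $i$ to $d$. Fix $V\ge0$, $\eta\ge0$, and $\theta\in\{0,1\}$. In slot $t$, a \emph{DCNC algorithm} chooses an action $x(t)\in\X$ that minimizes
\begin{equation}\label{eq:metric}
Vh(x)-\ip{Q(t)+\eta Y}{Rx}+\theta g(x),
\end{equation}
with ties broken by any rule. When $\eta=0$, the bias is absent, and $\theta=0$ and $\theta=1$ give DCNC-L and DCNC-Q \cite[Eqs.\ (12), (13)]{FLTM}. When $\eta>0$, they give EDCNC-L and EDCNC-Q, whose definition requires the distances $H_{i,d}$ to be finite.

\subsection{Local Decisions}

The metric \eqref{eq:metric} is a sum over interfaces. Let $\hat Q$ and $\hat Q'$ be the entries of $Q(t)+\eta Y$ at the queues that flow $\mu_\ell^c$ leaves and enters, with $\hat Q'=0$ at an exit. Put $W_\ell^c\triangleq(\hat Q-\xi_\ell^c\hat Q')/r_\ell^c-Ve_\ell$. At level $k$, interface $\ell$ contributes
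\[
Vw_{\ell,k}+\sum_c\Big[\frac\theta2\big(1+(\xi_\ell^c)^2\big)(\mu_\ell^c)^2-r_\ell^cW_\ell^c\mu_\ell^c\Big].
\]
For $\theta=0$, this is minimized by giving all capacity to a commodity of largest weight $W_\ell^c$, or by sending nothing if no weight is positive. For $\theta=1$, the KKT conditions give $\mu_\ell^c=r_\ell^c[W_\ell^c-G]^+/(1+(\xi_\ell^c)^2)$, with the least $G\ge0$ that respects the capacity. The interface then picks the best level. These are the max-weight and waterfilling rules of \cite{FLTM}. Our proofs use only that they minimize \eqref{eq:metric}.

\section{Performance Analysis}
\label{sec:perf}

The bounds involve the following parameters:
\begin{itemize}
\item $A_{\max}$: a constant with $\E\{A_i(t)^2\}\le A_{\max}^2$ for all $i$, where $A_i(t)\triangleq\sum_c a_i^c(t)$;
\item $\Ct$, $\Cp$: the largest link capacity and the largest processor capacity;
\item $\xi_{\max}$, $r_{\min}$: the largest $\xi^{(\phi,m)}$ and the smallest $r^{(\phi,m)}$;
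\item $\delta_{\max}$: the largest number of links incident to a node.
\end{itemize}
The total assigned flows out of and into a node are at most
\[
\Co\triangleq\delta_{\max}\Ct+\Cp/r_{\min}\qquad\text{and}\qquad
\Ci\triangleq\delta_{\max}\Ct+\xi_{\max}\Cp/r_{\min},
\]
respectively. Set
\begin{equation}\label{eq:B}
B\triangleq\tfrac12\big[\Co^2+(\Ci+A_{\max})^2\big]+\eta\,\Co.
\end{equation}

\subsection{Average Cost and Network Stability}

\begin{thm}[{cf.\ \cite[Theorem 2]{FLTM}}]\label{thm:main}
Let the arrivals be i.i.d.\ with finite second moments, let $\lambda$ be interior to $\Lambda$ in the sense that $\lambda+\kappa\one\in\Lambda$ for some $\kappa>0$, and fix any such $\kappa$. Then every DCNC algorithm is rate stable and satisfies
\begin{align}
\limsup_{t\to\infty}\frac1t\sum_{\tau<t}h(\tau)&\le\hs(\lambda)+\frac{NB}V&&(w.p.1),\label{eq:cost}\\
\limsup_{t\to\infty}\frac1t\sum_{\tau<t}\|Q(\tau)\|_1&\le\frac{NB+V\big[\hs(\lambda+\kappa\one)-\hs(\lambda)\big]}\kappa&&(w.p.1),\label{eq:backlog}
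\end{align}
where $V>0$ in \eqref{eq:cost}.
\end{thm}

\begin{proof}
See Appendix \ref{app:main}.
\end{proof}

\begin{rem}
The constant \eqref{eq:B} equals $B_0$ of \cite[Appendix B]{FLTM} when $\eta=0$, and $B_1$ when $\eta>0$. As defined there, these constants involve $\delta_{\max}$ and, for $B_1$, also $\eta$, although the theorem statement in \cite{FLTM} does not list these two parameters. The hypothesis $\E\{A_i(t)^4\}\le A_{\max}^4$ of \cite{FLTM} implies ours with the same $A_{\max}$, by Jensen's inequality.
\end{rem}

\subsection{Convergence Time}

Let $\Delta f(t)\triangleq a(t)-R\tilde x(t)=Q(t+1)-Q(t)$ be the flow conservation violation in slot $t$.

\begin{thm}[{cf.\ \cite[Theorem 3]{FLTM}}]\label{thm:conv}
Under the hypotheses of Theorem \ref{thm:main}, suppose that $L_0\triangleq\frac12\E\|Q(0)\|^2$ is finite, and let $\rho\triangleq[\hs(\lambda+\kappa\one)-\hs(\lambda)]/\kappa$. If $\epsilon>0$, $V=1/\epsilon$, and $t\ge1/\epsilon^2$, then every DCNC algorithm satisfies
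\begin{align}
\frac1t\sum_{\tau<t}\E\{h(\tau)\}&\le\hs(\lambda)+(NB+L_0)\,\epsilon,\label{eq:conv1}\\
\frac1t\sum_{\tau<t}\E\{\Delta f(\tau)\}&\le\Big(2\rho+\sqrt{2(NB+L_0)}\Big)\epsilon\,\one.\label{eq:conv2}
\end{align}
\end{thm}

\begin{proof}
See Appendix \ref{app:conv}.
\end{proof}

\section{Extensions}
\label{sec:ext}

\subsection{Location-Dependent Service Functions}

Suppose that each node hosts only some of the functions. Then $\X$ is restricted by setting some processing flows to zero. For $m<M_\phi$, the bias proposed in \cite{FLTM} is one plus the distance, assumed finite, to the nearest host of the next function. This bias is nonnegative, drops by at most 1 along a link, and equals 1 wherever processing is possible. The proofs use nothing else about $Y$, so Theorems \ref{thm:cap}--\ref{thm:conv} hold with the same $B$.

\subsection{Heavy-Tailed Arrivals}

Theorem \ref{thm:main} allows infinite third and fourth moments, but it cannot be extended to infinite variance. Fix one queue, with backlog $q(t)$ and exogenous arrivals $a_q(t)$, and let $C>0$ bound its outflow. Under any policy, $q(t+1)\ge[q(t)-C]^++a_q(t)$. Since $s\mapsto[s-C]^+$ is superadditive on $[0,\infty)$, induction gives $q(t)\ge\sum_{j<t}[a_q(t-1-j)-jC]^+$. Apply the strong law to each of the first $n$ terms and let $n\to\infty$. Then, w.p.1,
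\[
\liminf_{t\to\infty}\frac1t\sum_{\tau<t}q(\tau)\ge\sum_{j\ge0}\E\big\{[a_q(0)-jC]^+\big\}\ge\frac{\E\{a_q(0)^2\}}{2C}.
\]
Hence an infinite second moment makes the time average backlog infinite under every policy.

\section{Conclusions}
\label{sec:concl}

For i.i.d.\ arrivals with finite second moments and an interior rate, we derived the probability 1 guarantees of the four DCNC algorithms from one sample path inequality and one martingale estimate. The simplification comes from keeping the terminal term $\|Q(t)\|^2$ together with the accumulated backlog. Jointly they control the variance of the only martingale in the proof, which makes a separate analysis of backlog moments unnecessary.

\appendices

\section{Proof of Theorem \ref{thm:cap}}
\label{app:cap}

Let $P\triangleq\{\lambda\ge0:Rz\ge\lambda\text{ for some }z\in\Xb\}$. This set is closed because $\Xb$ is compact. We show that it is exactly the set of stabilizable rates, and prove the cost statements along the way.

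\subsection{Proof of Necessity}

Consider a rate stable policy, and put $z(t)\triangleq\frac1t\sum_{\tau<t}\tilde x(\tau)\in\Xb$. By \eqref{eq:exact} and the strong law, w.p.1,
\begin{equation}\label{eq:avg}
Rz(t)=\frac1t\sum_{\tau<t}a(\tau)-\frac{Q(t)-Q(0)}t\longrightarrow\lambda,
\qquad h(z(t))\le\frac1t\sum_{\tau<t}h(\tau).
\end{equation}
On such a sample path, choose times along which the average cost tends to its limit inferior and $z(t)$ converges to some $z\in\Xb$. Then $Rz=\lambda$, so $\lambda\in P$. The limit inferior is at least $h(z)\ge\hs(\lambda)$, which proves \eqref{eq:lower}.

\subsection{Proof of Sufficiency}

Let $\lambda\in P$ and let $z$ attain \eqref{eq:hstar}. Draw the actions $x(t)\in\X$ i.i.d.\ with mean $z$, independently of the arrivals. By the strong law, the average cost tends to $h(z)=\hs(\lambda)$ w.p.1.

Fix a queue, with backlog $q(t)$, and let $\sigma(t)$ be its entry of $\sum_{\tau<t}[a(\tau)-Rx(\tau)]$. Since $Rz\ge\lambda$, w.p.1 we have $\sigma(t)=-\gamma t+o(t)$ for some $\gamma\ge0$. Let $s$ be the last slot before $t$ in which the queue holds less than its assigned outflow, or $s=0$ if there is none. Applying \eqref{eq:dyn} in slots $s,\dots,t-1$ gives
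\[
q(t)\le q(0)+\Co+\sigma(t)-\sigma(s)\le q(0)+\Co+2\max_{\tau\le t}|\sigma(\tau)+\gamma\tau|=o(t).
\]
The policy is therefore rate stable. \qed

\section{Proof of Theorem \ref{thm:main}}
\label{app:main}

Besides the strong law for i.i.d.\ variables, we use two textbook facts \cite[Ch.\ 12]{Williams}:
\begin{itemize}
\item \emph{$L^2$ convergence:} if $Z_\tau$ are martingale differences with $\sum_\tau\E\{Z_\tau^2\}<\infty$, then $\sum_\tau Z_\tau$ converges w.p.1.
\item \emph{Kronecker's lemma:} if $0<s_\tau\uparrow\infty$ and the real series $\sum_\tau m_\tau/s_{\tau+1}$ converges, then $\sum_{\tau<t}m_\tau=o(s_t)$.
\end{itemize}
In this appendix, $O(\cdot)$ and $o(\cdot)$ refer to $t\to\infty$ on a fixed sample path, so implied constants may depend on the path. Define
\[
M(t)\triangleq\sum_{\tau<t}\ip{Q(\tau)}{a(\tau)-\lambda},\qquad
b(\tau)\triangleq\frac12\sum_i\big[\Co^2+(\Ci+A_i(\tau))^2\big]+\eta N\Co.
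\]
The variables $b(\tau)$ are i.i.d., and $\E\{b(\tau)\}\le NB$ by \eqref{eq:B}.

\subsection{Drift-plus-Penalty Along a Sample Path}

\begin{lem}\label{lem:path}
Let $\kappa\ge0$ and $\lambda+\kappa\one\in\Lambda$. Under every DCNC algorithm, on every sample path and for all $t$,
\begin{equation}\label{eq:path}
\tfrac12\|Q(t)\|^2+\sum_{\tau<t}\big[Vh(\tau)+\kappa\|Q(\tau)\|_1\big]
\le\tfrac12\|Q(0)\|^2+Vt\,\hs(\lambda+\kappa\one)+\sum_{\tau<t}b(\tau)+M(t).
\end{equation}
\end{lem}

\begin{proof}
Fix a slot $\tau$, write $Q,a,x$ for $Q(\tau),a(\tau),x(\tau)$, and let $x'\in\X$ be any action. Square \eqref{eq:dyn}, using $([q-u]^++v)^2\le q^2+u^2+v^2+2q(v-u)$ for $q,u,v\ge0$. This gives
\begin{equation}\label{eq:square}
\Delta\triangleq\tfrac12\|Q(\tau+1)\|^2-\tfrac12\|Q\|^2\le\Gamma+\ip Q{a-Rx},
\end{equation}
where $\Gamma\triangleq\frac12\|\out(x)\|^2+\frac12\|\inn(x)+a\|^2$. Since $x$ minimizes \eqref{eq:metric},
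\begin{equation}\label{eq:compare}
\Delta+Vh(x)\le\Big\{\Gamma+\theta[g(x')-g(x)]+\eta\ip Y{Rx}\Big\}+Vh(x')+\ip Qa-\ip{Q+\eta Y}{Rx'}.
\end{equation}

We claim that the term in braces is at most $b(\tau)$. For vectors with $\|p_j\|,\|p_j'\|\le c_j$,
\[
\Big\|\sum_jp_j\Big\|^2+\theta\sum_j\big(\|p_j'\|^2-\|p_j\|^2\big)
=\sum_{j\ne k}\ip{p_j}{p_k}+\sum_j\big[(1-\theta)\|p_j\|^2+\theta\|p_j'\|^2\big]\le\Big(\sum_jc_j\Big)^2.
\]
Apply this twice at each node $i$, taking the $c_j$ from \eqref{eq:action} and $\|\cdot\|\le\|\cdot\|_1$. The pairs $(u_\ell(x),u_\ell(x'))$ with tail $i$ give the bound $\Co^2$. The pairs $(v_\ell(x),v_\ell(x'))$ with head $i$, together with the pair $(a_i,a_i)$ of arrival vectors at $i$, give $(\Ci+A_i(\tau))^2$. Summing over $i$, and noting that the omission of exit entries only lowers $\Gamma$, we get
\[
\Gamma+\theta[g(x')-g(x)]\le\frac12\sum_i\big[\Co^2+(\Ci+A_i(\tau))^2\big].
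\]
Next, the coefficient of each flow $\mu_\ell^c$ in $\ip Y{Rx}$ is at most 1. On a link $(i,j)$ it is either $0$ or $H_{i,d}-H_{j,d}\le1$, and on a processor it is $1$ minus a nonnegative number. Hence $\ip Y{Rx}\le\sum_{\ell,c}\mu_\ell^c\le N\Co$, which proves the claim.

With the braces replaced by $b(\tau)$, inequality \eqref{eq:compare} is affine in $x'$, so it holds for all $x'\in\Xb$. Choose $x'$ to attain $\hs(\lambda+\kappa\one)$ in \eqref{eq:hstar}. Since $Rx'\ge\lambda+\kappa\one\ge0$ and $Q,Y\ge0$,
\[
\Delta+Vh(\tau)+\kappa\|Q\|_1\le b(\tau)+V\hs(\lambda+\kappa\one)+\ip Q{a-\lambda}.
\]
Summing over $\tau<t$ gives \eqref{eq:path}.
\end{proof}

\subsection{The Martingale Term}

\begin{lem}\label{lem:noise}
If $\nu\triangleq\E\|a(0)-\lambda\|^2<\infty$ and \eqref{eq:idea} holds w.p.1, then $M(t)=o(t)$ w.p.1.
\end{lem}

\begin{proof}
Let $S(t)\triangleq1+\sum_{\tau<t}(1+\|Q(\tau)\|^2)$, so that $S(t)\uparrow\infty$. The vector $Q(\tau)/S(\tau+1)^{2/3}$ is bounded and $\mathcal F_\tau$-measurable. Hence the variables $Z_\tau\triangleq\ip{Q(\tau)}{a(\tau)-\lambda}/S(\tau+1)^{2/3}$ are martingale differences, and
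\[
\sum_\tau\E\{Z_\tau^2\}\le\nu\,\E\sum_\tau\frac{S(\tau+1)-S(\tau)}{S(\tau+1)^{4/3}}\le\nu\int_1^\infty s^{-4/3}\,ds=3\nu.
\]
Thus $\sum_\tau Z_\tau$ converges w.p.1, and Kronecker's lemma gives
\begin{equation}\label{eq:slln}
M(t)=o\big(S(t)^{2/3}\big)\qquad(w.p.1).
\end{equation}

Fix a path on which \eqref{eq:idea} and \eqref{eq:slln} hold, and let $D(t)\triangleq t+\max_{s\le t}|M(s)|$. Since $D$ is increasing, \eqref{eq:idea} yields
\[
S(t)\le1+t+\underbrace{\max_{\tau<t}\|Q(\tau)\|}_{O(D(t)^{1/2})}\cdot\underbrace{\sum_{\tau<t}\|Q(\tau)\|}_{O(D(t))}=O\big(D(t)^{3/2}\big).
\]
So $M(t)=o(D(t))$ by \eqref{eq:slln}. For each $\varepsilon\in(0,1)$ there is then a finite $K$ with $|M(s)|\le K+\varepsilon D(s)$ for all $s$. Maximizing over $s\le t$ gives $D(t)-t\le K+\varepsilon D(t)$. As $\varepsilon$ is arbitrary, $D(t)/t\to1$, and so $M(t)=o(t)$.
\end{proof}

\subsection{Stability, Cost, and Backlog with Probability 1}

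All statements here hold w.p.1. By the strong law, $\sum_{\tau<t}b(\tau)\le NBt+o(t)$. Since $\kappa>0$, $h\ge0$, and $\|\cdot\|\le\|\cdot\|_1$, inequality \eqref{eq:path} implies \eqref{eq:idea}. Lemma \ref{lem:noise} gives $M(t)=o(t)$. Then \eqref{eq:idea} gives $\|Q(t)\|=O(\sqrt t)$, so the network is rate stable and \eqref{eq:lower} applies.

Dividing \eqref{eq:path} by $t$, we obtain
\begin{equation}\label{eq:final}
\frac Vt\sum_{\tau<t}h(\tau)+\frac\kappa t\sum_{\tau<t}\|Q(\tau)\|_1\le NB+V\hs(\lambda+\kappa\one)+o(1).
\end{equation}
Together with \eqref{eq:lower}, this proves \eqref{eq:backlog}. Lemma \ref{lem:path} also holds with $\kappa=0$, and $M(t)$ does not depend on $\kappa$. Hence \eqref{eq:final} holds with $\kappa=0$, which proves \eqref{eq:cost}. \qed

\section{Proof of Theorem \ref{thm:conv}}
\label{app:conv}

Put $\overline h\triangleq\frac1t\sum_{\tau<t}\E\{h(\tau)\}$ and $s\triangleq\|\E\{Q(t)\}\|/t$. Each $Q(\tau)$ is integrable and independent of $a(\tau)$, so $\E\{M(t)\}=0$. Take expectations in \eqref{eq:path} with $\kappa=0$, use Jensen's inequality, and divide by $t\ge1$:
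\begin{equation}\label{eq:mean}
\tfrac12ts^2+V\big[\overline h-\hs(\lambda)\big]\le NB+L_0.
\end{equation}
Dropping the first term proves \eqref{eq:conv1}.

With $z(t)$ as in Appendix \ref{app:cap}, the point $\bar z\triangleq\E\{z(t)\}\in\Xb$ satisfies $h(\bar z)\le\overline h$ and, by \eqref{eq:exact}, $R\bar z\ge\lambda-s\one$. Let $z'$ attain $\hs(\lambda+\kappa\one)$, with $\kappa>0$ as in the theorem. The mixture $z\triangleq(\kappa\bar z+sz')/(\kappa+s)$ lies in $\Xb$ and has $Rz\ge\lambda$. Therefore
\[
(\kappa+s)\,\hs(\lambda)\le\kappa\overline h+s\,\hs(\lambda+\kappa\one),
\]
that is, $\hs(\lambda)-\overline h\le\rho s$. Substituting in \eqref{eq:mean} gives $\frac12ts^2\le NB+L_0+V\rho s$, and hence
\[
s\le\frac{2V\rho}t+\sqrt{\frac{2(NB+L_0)}t}\le\Big(2\rho+\sqrt{2(NB+L_0)}\Big)\epsilon.
\]
The left side of \eqref{eq:conv2} equals $\E\{Q(t)-Q(0)\}/t\le s\one$, which completes the proof. \qed

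\begin{thebibliography}{15}

\bibitem{FLTM} H. Feng, J. Llorca, A. M. Tulino, and A. F. Molisch, ``Optimal dynamic cloud network control,'' \emph{arXiv:1708.09561}, 2017.

\bibitem{Neely10} M. J. Neely, ``Queue stability and probability 1 convergence via Lyapunov optimization,'' \emph{arXiv:1008.3519}, 2010.

\bibitem{TE} L. Tassiulas and A. Ephremides, ``Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks,'' \emph{IEEE Transactions on Automatic Control}, vol. 37, no. 12, pp. 1936--1948, 1992.

\bibitem{NeelyBook} M. J. Neely, \emph{Stochastic Network Optimization with Application to Communication and Queueing Systems}, Morgan \& Claypool, 2010.

\bibitem{NMR} M. J. Neely, E. Modiano, and C. E. Rohrs, ``Dynamic power allocation and routing for time-varying wireless networks,'' \emph{IEEE Journal on Selected Areas in Communications}, vol. 23, no. 1, pp. 89--103, 2005.

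\bibitem{SN} S. Supittayapornpong and M. J. Neely, ``Quality of information maximization for wireless networks via a fully separable quadratic policy,'' \emph{IEEE/ACM Transactions on Networking}, vol. 23, no. 2, 2015.

\bibitem{Neely12} M. J. Neely, ``Stability and probability 1 convergence for queueing networks via Lyapunov optimization,'' \emph{Journal of Applied Mathematics}, vol. 2012, Article ID 831909, 2012.

\bibitem{Ribeiro} A. Ribeiro, ``Ergodic stochastic optimization algorithms for wireless communication and networking,'' \emph{IEEE Transactions on Signal Processing}, vol. 58, no. 12, 2010.

\bibitem{WYN} X. Wei, H. Yu, and M. J. Neely, ``A probabilistic sample path convergence time analysis of drift-plus-penalty algorithm for stochastic optimization,'' \emph{arXiv:1510.02973}, 2015.

\bibitem{LTX} H. Liang, C. Tang, and Y. Xu, ``Finite-time queue peak laws in stochastic networks: Logarithmic scaling after geometric thresholds,'' \emph{arXiv:2606.18218}, 2026.

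\bibitem{LW} T. L. Lai and C. Z. Wei, ``Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems,'' \emph{Annals of Statistics}, vol. 10, no. 1, pp. 154--166, 1982.

\bibitem{GRC} G. C. Goodwin, P. J. Ramadge, and P. E. Caines, ``Discrete time stochastic adaptive control,'' \emph{SIAM Journal on Control and Optimization}, vol. 19, no. 6, 1981.

\bibitem{Neely14} M. J. Neely, ``A simple convergence time analysis of drift-plus-penalty for stochastic optimization and convex programs,'' \emph{arXiv:1412.0791}, 2014.

\bibitem{Loynes} R. M. Loynes, ``The stability of a queue with non-independent inter-arrival and service times,'' \emph{Proceedings of the Cambridge Philosophical Society}, vol. 58, no. 3, 1962.

\bibitem{Williams} D. Williams, \emph{Probability with Martingales}, Cambridge University Press, 1991.

\end{thebibliography}

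\end{document}
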